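# Accelerated Multiplicative Weights Update Converges below a Sharp Threshold and Is Universal above It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Multiplicative Weights Update with Nesterov momentum (A-MWU) for non-convex minimization over a product of simplices, a setting that includes learning in potential games. Feng, Panageas and Wang showed that such a method avoids strict saddle points, but left open whether it converges. We answer this question for small step sizes. With step size $\alpha$, momentum $\beta$ and payoff range $G$, the answer is governed by $R=\alpha G/(1-\beta)^2$ and changes at

$$R_*=\frac{\ln 2}{1-\ln 2}=2.2588\ldots$$

If $R<R_*$, then for every analytic objective all trajectories converge to KKT points, and almost all converge to second-order stationary points. If $R>R_*$, there are finite identical-interest games in which, however small the step size, an open set of trajectories stays away from every Nash equilibrium and approximately iterates an arbitrary prescribed map. With the usual accelerated tuning, the method fails even on strongly convex objectives.

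## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal X} f(x),\qquad \mathcal X=\Delta_1\times\dots\times\Delta_n, \tag{1}$$

where each $\Delta_i$ is a probability simplex and $f$ is smooth but need not be convex. For multilinear $f$, the KKT points of (1) are the Nash equilibria of a potential game. The standard decentralized method for (1) is Multiplicative Weights Update (MWU) [Arora et al., 2012]. Feng, Panageas and Wang [2022] derived an accelerated version from the Riemannian Accelerated Gradient Descent (RAGD) of Zhang and Sra [2018] and showed that RAGD almost never converges to a strict saddle. Their conclusion about reaching local minima assumes that the iterates converge. We determine when they do.

Earlier results suggest that a small step size should suffice. With small steps, MWU converges in potential games and avoids saddles [Kleinberg et al., 2009; Panageas et al., 2019], and its chaotic behavior requires large steps [Palaiopanos et al., 2017]. In Euclidean space, momentum methods avoid saddles [Sun et al., 2019; Dixit et al., 2023], and the heavy ball method has a Lyapunov function once $\alpha L<2(1-\beta)$ [Zavriev and Kostyuk, 1993]. Its known cycles [Lessard et al., 2016; Goujaud et al., 2025] therefore disappear as $\alpha\to0$ in the accelerated scaling $1-\beta\propto\sqrt\alpha$.

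Less is known when the two are combined. Laraki and Mertikopoulos [2013] introduced second-order replicator dynamics, and later obtained energy dissipation for a different, inertial system [2015]. Lotidis et al. [2024] proved fast local convergence of accelerated regularized learning near strict equilibria. Universality is known for replicator dynamics in general matrix games [Andrade et al., 2021], which have no potential. The negative results of Anagnostides et al. [2026a; 2026b] concern regularized learning without momentum. To our knowledge, the global behavior of MWU with momentum in potential games was open.

**Table 1: Earlier guarantees and ours**

| Method | Momentum | Domain | Guarantee |
|---|---|---|---|
| MWU [Panageas et al., 2019] | no | simplices | global, for small $\alpha$ |
| Heavy ball [Zavriev and Kostyuk, 1993] | yes | Euclidean | global, for $\alpha L<2(1-\beta)$ |
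| RAGD, A-MWU [Feng et al., 2022] | yes | manifolds, simplices | saddle avoidance |
| Accelerated learning [Lotidis et al., 2024] | yes | simplices | local, near strict equilibria |
| A-MWU (this paper) | yes | simplices | global, for small $\alpha$ and $R<R_*$; sharp |

We prove three results.

- **Below the threshold**, A-MWU converges for any number of players and actions, even if the players use different parameters. The limit is almost always second-order stationary, including on the boundary.
- **Above the threshold**, A-MWU can approximately iterate any map forever, in a finite game where all players share one payoff. This holds on an open set of initial profiles and for all small step sizes.
- **Strong convexity does not restore convergence** at the momentum prescribed by the theory of acceleration.

## 2 Preliminaries

**Shahshahani metric.** For $x$ in a simplex, $\mathbb E_x$, $\operatorname{Var}_x$ and $\operatorname{Cov}_x$ denote moments of vectors viewed as random variables under $x$. Products and functions of vectors are taken coordinatewise. A vector $a$, modulo constants, represents the tangent vector $x(a-\mathbb E_xa)$. In this representation the Shahshahani metric is $\operatorname{Cov}_x$, and

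$$\|\operatorname{grad}f(x)\|^2=\sum_i\operatorname{Var}_{x_i}(\nabla_if(x)).$$

**Exponential map and MWU.** As in Feng et al. [2022], let

$$\operatorname{Exp}_x(a)=\frac{xe^{a}}{\langle x,e^a\rangle}.$$

One MWU step is $x_i\mapsto\operatorname{Exp}_{x_i}(-\alpha\nabla_if(x))$. The curves $s\mapsto\operatorname{Exp}_x(sa)$ are geodesics of the exponential connection [Amari and Nagaoka, 2000]. This connection does not preserve the metric, which is why a threshold appears.

**Range and smoothness.** We assume $f$ is $C^2$ near $\mathcal X$. Put $\operatorname{osc}(a)=\max_ja_j-\min_ja_j$, and $\|a\|^2=\sum_i\|a_i\|_1^2$ for vectors in the ambient space. We fix $G,L>0$ such that, on $\mathcal X$,

$$\operatorname{osc}(\nabla_if)\le G\ \text{ for all } i,\qquad |\nabla^2f[a,b]|\le L\|a\|\|b\|.$$

**Stationary points.** A point $x$ is a *KKT point* if each $x_i$ is supported on the smallest coordinates of $\nabla_if(x)$. It is *second-order stationary* if, in addition, $\nabla^2f(x)$ is positive semidefinite along the smallest face containing $x$.

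**Potential games.** In a finite exact potential game, written in terms of costs, $f$ is the expected potential. The game has *range at most $G$* if no unilateral deviation changes the deviator's cost by more than $G$. In an *identical-interest game* all players have cost $f$. A profile is a *$\delta$-Nash equilibrium* if no player can gain more than $\delta$ by deviating.

## 3 Algorithm

RAGD with constant parameters and the map $\operatorname{Exp}$ takes the following form (Appendix A.1).

> **Algorithm 1: A-MWU**
>
> **Input:** interior points $x_0,y_0\in\mathcal X$, step sizes $\alpha_i>0$, momenta $\beta_i\in(0,1)$.
>
> **For** $t=0,1,\dots$, each player $i$ sets
>
> $$x_{i,t+1}\propto y_{i,t}\,e^{-\alpha_i\nabla_if(y_t)},\qquad y_{i,t+1}\propto x_{i,t+1}\left(\frac{x_{i,t+1}}{x_{i,t}}\right)^{\beta_i}.$$

The algorithm *starts at rest* if $y_0=x_0$. Dropping the player index, put

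$$h=1-\beta,\qquad \kappa=\alpha/h^2,\qquad R=\kappa G,\qquad u_t=-\kappa\nabla_if(y_t).$$

With a momentum vector $p_t$, the algorithm reads

$$y_t=\operatorname{Exp}_{x_t}(\beta hp_t),\qquad p_{t+1}=\beta p_t+hu_t,\qquad x_{t+1}=\operatorname{Exp}_{x_t}(hp_{t+1}). \tag{2}$$

When every player has two actions, we identify $\mathcal X$ with $[0,1]^n$ and write $x=\sigma(\ell)$, where $\sigma(\ell)=1/(1+e^{-\ell})$. For common parameters, (2) is then a discretization with time step $h$ of

$$\ddot\ell+\dot\ell=-\kappa\nabla f(\sigma(\ell)). \tag{3}$$

## 4 Convergence Analysis

In the continuous-time limit of (2), the usual energy $\kappa f+\frac12\sum_i\operatorname{Var}(p_i)$ has derivative

$$\sum_i\Big(-\operatorname{Var}(p_i)+\tfrac12\mathbb E(p_i-\mathbb Ep_i)^3\Big).$$

The third moment has no Euclidean counterpart. Bounding it by $R\operatorname{Var}(p_i)$ gives monotonicity only for $R\le2$.

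The true threshold has the following explanation. A rarely played action can build up momentum $R$ while hardly changing $f$. If its payoff advantage is then reversed, its log-probability rises by a further $R(1-\ln2)$ before it stops. For $R>R_*$ the probability more than doubles during this braking, so more mass moves uphill than moved downhill.

To show that no trajectory does better, we replace kinetic energy by the work recoverable through braking. Define

$$\phi(w)=\begin{cases}w^2/2,&w\le0,\\ R_*\big(e^{w}(1+w/R_*)^{-R_*}-1\big),&w\ge0,\end{cases}\qquad S(x,p)=\min_{s\in\mathbb R}\mathbb E_x\phi(p-s). \tag{4}$$

This is a storage function in the sense of Willems [1972]. Dissipativity has been applied to game dynamics by Mabrok and Shamma [2016] and, for potential games, by Martins et al. [2024].

**Theorem 1.** *For every $R_0<R_*$ there is $c>0$, depending only on $R_0$, with the following property. Suppose that every player satisfies*

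$$\frac{\alpha_iG}{(1-\beta_i)^2}\le R_0,\qquad \alpha_i\le\frac{cG}{(G+L)^2}.$$

*(a) From every initial pair, $\sum_t\|\operatorname{grad}f(y_t)\|^2<\infty$. With common parameters and a start at rest, this sum is at most*

$$\frac1c\Big(1+\frac LG\Big)^2\,\frac{1-\beta}{\alpha}\,\big(f(x_0)-\min f\big).$$

*(b) If $f$ is real-analytic near $\mathcal X$, then $x_t$ converges to a KKT point.*

*(c) In case (b), the limit is second-order stationary for almost every $(x_0,y_0)$.*

Above $R_*$, one player can repeatedly raise the objective, and the surplus can drive the other players through any prescribed motion.

**Theorem 2.** *Let $R>R_*$ and $\varepsilon>0$, and let $\Phi:\mathbb R^k\to[-1,1]^k$ be smooth. There exist*

- *a finite identical-interest game with two actions per player and range at most $1$,*
- *an affine map $\pi$ and an open set $\mathcal U$ of mixed profiles with $\pi(\mathcal U)\supseteq[-1,1]^k$, and*
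- *constants $\delta,\alpha_0>0$,*

*such that the following holds whenever $\alpha=R(1-\beta)^2\le\alpha_0$ and A-MWU starts at rest in $\mathcal U$.*

*(a) No iterate is a $\delta$-Nash equilibrium, and $x_t$ does not converge.*

*(b) There are times $0=t_0<t_1<\cdots$, with gaps of order $1/\sqrt\alpha$, such that*

$$|\pi(x_{t_{j+1}})-\Phi(\pi(x_{t_j}))|\le\varepsilon\qquad\text{for all }j\ge0.$$

The game does not depend on the step size, so the failure is not a discretization effect.

**Corollary 3.** *Fix $R=\alpha/(1-\beta)^2$ and consider finite potential games of range at most $1$.*

*If $R<R_*$, then in every such game A-MWU converges to a Nash equilibrium for all small $\alpha$.*

*If $R>R_*$, there are such a game and a player for which A-MWU is chaotic for all small $\alpha$: for every infinite binary sequence, some start at rest makes that player's more likely action at time $t_j$ equal to the $j$-th bit, for all $j$.*

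Acceleration is usually motivated by convex problems. The last theorem shows that A-MWU fails there as well.

**Theorem 4.** *For every sufficiently small $\gamma>0$ there are $\delta>0$ and a smooth $f$ on $[0,1]^2$, with $5I\preceq\nabla^2f\preceq22I$ and an interior minimizer, such that the following holds. Whenever $\alpha$ and $|(1-\beta)/\sqrt\alpha-\gamma|$ are small enough, a nonempty open set of initial pairs stays at distance at least $\delta$ from the minimizer forever.*

**Remark 5.** Nesterov's method and RAGD take $1-\beta$ asymptotic to a constant multiple of $\sqrt{\alpha\mu}$, where $\mu$ is the strong convexity parameter. Add to $f$ an independent third variable whose curvature is a suitable multiple of $\gamma^2$. The momentum in Theorem 4 is then the prescribed one.

## 5 Conclusion

In Euclidean space, momentum is safe for step sizes of order $1-\beta$. On simplices the safe order is $(1-\beta)^2$, and the exact constant is $\ln2/(1-\ln2)$. Below it, saddle avoidance strengthens to convergence to second-order stationary points. Above it, a common objective does not prevent arbitrary long-run behavior.

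Our games have many players, and their size and the gap $\delta$ depend on $R$, $\Phi$ and $\varepsilon$. We leave open the case $R=R_*$, the threshold for two-player games, and time-varying momentum.

## Appendix

### A.1 Derivation and Parameters of A-MWU

Stationary RAGD has a step size $\alpha$, a shrinkage parameter $b$ and a convexity parameter $\mu$. They determine $s\in(0,1)$ through $s(s+b)=\alpha\mu(1+b)$. Let $X,Y,V$ be the logarithms of its three iterates, modulo constants, and let $g=\nabla f(y)$. In these coordinates $\operatorname{Exp}$ is addition, and RAGD reads

$$Y=X+\tfrac{s}{1+b+s}(V-X),\qquad X^+=Y-\alpha g,\qquad V^+=Y+\tfrac{1-s}{1+b}(V-Y)-\tfrac\alpha s g.$$

Since $V-Y=\frac{1+b}{s}(Y-X)$, we get $V^+-X^+=\frac{1-s}{s}(X^+-X)$. Hence $Y^+=X^++\beta(X^+-X)$ with $\beta=\frac{1-s}{1+b+s}$, which is Algorithm 1. If $b=b_0\sqrt{\alpha\mu}$, then $1-\beta\sim\sqrt{(4+b_0^2)\alpha\mu}$ as $\alpha\to0$.

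Feng et al. [2022] analyze the RAGD recursion. Their simplified pseudocode uses the linear MWU step and a shorter gradient term in the update of $V$. Our results concern the unsimplified recursion above.

### A.2 Proof of Theorem 1

We may assume $R_0\ge2$. Put $R_1=(R_0+R_*)/2$. The letter $C$ denotes constants depending only on $R_0$.

For $w\ge0$, the function $\ln(1+\phi/R_*)$ has the increasing derivative $w/(R_*+w)$. So $\phi$ is $C^1$, nonnegative and strictly convex. The definition of $R_*$ gives $\phi(R_*)=R_*$. Writing $\chi(w)=w-\phi'(w)$, we have $\chi=0$ for $w\le0$, and

$$\chi=\frac{w(w-\phi)}{R_*+w},\qquad w(\phi'-\phi)=R_*\chi\qquad(w\ge0). \tag{5}$$

By strict convexity, $\phi(w)/w\le\phi(R_1)/R_1<1$ on $(0,R_1]$. Thus $\chi\ge w^2/C$ on $[0,R_1]$, and $|\phi'(w)|\le|w|$ on $[-R_1,R_1]$. In particular $0\le S(x,p)\le\frac12\operatorname{Var}_xp$ when $\operatorname{osc}(p)\le R_1$.

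**Lemma 6.** *Let $\operatorname{osc}(u),\operatorname{osc}(p)\le R_1$, and let $w=p-s$, where $s$ attains the minimum in (4). Then*

$$\operatorname{Cov}_x(u,\chi(w))+\operatorname{Cov}_x(\phi'(w)-\phi(w),w)\ge\operatorname{Var}_x(p)/C.$$

*Proof.* Optimality gives $\mathbb E\phi'(w)=0$. Hence $s\in[\min p,\max p]$, so $|w|\le R_1$, and $\mathbb Ew=\mathbb E\chi\ge0$. Since $\chi\ge0$, the first covariance is at least $-R_1\mathbb E\chi$. The second equals

$$\mathbb E[w(\phi'-\phi)]+\mathbb Ew\,\mathbb E\phi\ge\mathbb E[w(\phi'-\phi)].$$

For $w\ge0$, (5) gives $w(\phi'-\phi)-R_1\chi=(R_*-R_1)\chi\ge w^2/C$. For $w\le0$, the same expression equals $w^2-w^3/2\ge w^2$. Finally, $\mathbb Ew^2\ge\operatorname{Var}p$. ∎

We also need elementary estimates for $\operatorname{Exp}$. Let $\operatorname{osc}(a)\le3$ and $x^s=\operatorname{Exp}_x(sa)$ for $s\in[0,1]$. Then $e^{-3}x\le x^s\le e^3x$, so variances under $x$ and $x^s$ agree within a factor $e^3$. The first two derivatives of $s\mapsto\langle b,x^s\rangle$ are $\operatorname{Cov}_{x^s}(b,a)$ and $\operatorname{Cov}_{x^s}(b,(a-\mathbb E_{x^s}a)^2)$. Therefore

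$$\|x^1-x\|_1^2\le C\operatorname{Var}_xa,\qquad |\langle b,x^1-x\rangle-\operatorname{Cov}_x(b,a)|\le C\operatorname{osc}(b)\operatorname{Var}_xa. \tag{6}$$

**One player.** Fix a player and put $r=RR_1/R_0$, so that $R<r\le R_1$. The step size condition gives

$$hr\le4\sqrt c,\qquad h\kappa L\le2\sqrt c.$$

By (2), $\operatorname{osc}(p_t)\le\beta^t\operatorname{osc}(p_0)+R$. So $\operatorname{osc}(p_t)\le r$ for all large $t$, and for all $t$ after a start at rest. We consider only times at which this holds for every player.

Write $S_t=S(x_t,p_t)$. Let $w$ be as in Lemma 6 for the pair $(x_t,p_{t+1})$. Take moments under $x_t$, and put $v=\operatorname{Var}w$. Convexity of $\phi$ and $\mathbb E\phi'(w)=0$ give

$$S_t\ge\mathbb E\phi(w)+\operatorname{Cov}(\phi'(w),p_t-p_{t+1}).$$

Since $\beta(p_{t+1}-p_t)=h(u_t-p_{t+1})$, this yields

$$\beta(\mathbb E\phi(w)-S_t)\le h\operatorname{Cov}(\phi'(w),u_t-w).$$

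Next, $S_{t+1}\le\langle\phi(w),x_{t+1}\rangle$. As $\phi$ is $r$-Lipschitz on $[-r,r]$, we have $\operatorname{osc}\phi(w)\le r^2$ and $|\operatorname{Cov}(\phi(w),w)|\le rv$. So (6) gives

$$\beta(S_{t+1}-\mathbb E\phi(w))\le h\operatorname{Cov}(\phi(w),w)+Ch^2rv,$$

$$-\langle u_t,x_{t+1}-x_t\rangle\le-h\operatorname{Cov}(u_t,w)+Ch^2rv.$$

Add the last three inequalities and apply Lemma 6. Put $a_{i,t}^2=\operatorname{Var}_{x_{i,t}}(p_{i,t})$, so that $v\ge a_{i,t+1}^2/C$. For small $c$ we obtain, with $c_1>0$ depending only on $R_0$,

$$\beta(S_{t+1}-S_t)\le\langle u_t,x_{t+1}-x_t\rangle-2c_1h\,a_{i,t+1}^2. \tag{7}$$

**The Lyapunov function.** Taylor expansion at $y_t$ and (6) give

$$f(x_{t+1})-f(x_t)\le\langle\nabla f(y_t),x_{t+1}-x_t\rangle+CL\sum_ih_i^2(a_{i,t}^2+a_{i,t+1}^2).$$

Define $E_t=f(x_t)+\sum_i\kappa_i^{-1}(\beta_iS_{i,t}+c_1h_ia_{i,t}^2)$. The gradient terms cancel against (7). Since $h_i\kappa_iL\le2\sqrt c$, for small $c$ we get

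$$E_{t+1}\le E_t-\frac{c_1}{2}\sum_i\frac{h_i}{\kappa_i}\,(a_{i,t}^2+a_{i,t+1}^2). \tag{8}$$

**Part (a).** Let $a_t^2=\sum_ia_{i,t}^2$ and $b_t=a_t+a_{t+1}$. By (8), $\sum b_t^2<\infty$. Let $K$ denote constants that may depend on $f$ and on all parameters. From $hu_t=p_{t+1}-\beta p_t$, (6) and the Lipschitz continuity of $\nabla f$,

$$\|\operatorname{grad}f(y_t)\|+\|\operatorname{grad}f(x_t)\|+\|y_t-x_t\|+\|x_{t+1}-x_t\|\le Kb_t. \tag{9}$$

This proves summability.

Now take common parameters and a start at rest. Put $\Delta=f(x_0)-\min f$ and $g_t=\|\operatorname{grad}f(y_t)\|$. By (8), $h\sum a_t^2\le C\kappa\Delta$. The points $\tilde x_t=\operatorname{Exp}_{x_t}(\beta p_t)$ satisfy $\tilde x_0=x_0$ and $\tilde x_{t+1}=\operatorname{Exp}_{\tilde x_t}(hu_t)$. By (6) and the comparability of variances,

$$\|\tilde x_t-y_t\|\le Ca_t,\quad \|\tilde x_{t+1}-\tilde x_t\|\le Ch\kappa g_t,\quad \langle\nabla f(y_t),\tilde x_{t+1}-\tilde x_t\rangle\le-h\kappa g_t^2/C.$$

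As $h\kappa L$ is small, Taylor expansion and Young's inequality give

$$f(\tilde x_{t+1})-f(\tilde x_t)\le-h\kappa g_t^2/C+Ch\kappa L^2a_t^2.$$

Summing yields $h\kappa\sum g_t^2\le C(1+\kappa^2L^2)\Delta$. This is the stated bound, because $h\kappa=\alpha/(1-\beta)$ and $\kappa\le R_*/G$.

**Part (b).** We use the Łojasiewicz argument in the form of Absil et al. [2005]. Let $E_t\downarrow f_\infty$. Since $0\le E_t-f(x_t)\le Ka_t^2$, also $f(x_t)\to f_\infty$.

The function $z\mapsto f(z^2)$ is analytic on a product of unit spheres, and its gradient has norm $2\|\operatorname{grad}f\|$. By the Łojasiewicz inequality and compactness, there is $\vartheta\in[\frac12,1)$ such that $|f-f_\infty|^\vartheta\le K\|\operatorname{grad}f\|$ wherever $f$ is close to $f_\infty$.

Put $e_t=E_t-f_\infty$. For large $t$ we then have $e_t^\vartheta\le Kb_t$ and $e_t-e_{t+1}\ge b_t^2/K$. If some $e_t$ vanishes, the iterates are constant from then on. Otherwise concavity gives

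$$e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\ge b_t/K.$$

So $\sum b_t<\infty$, and by (9) both $x_t$ and $y_t$ converge to a point $x^*$.

By (2), $p_{i,t}\to u_i^*=-\kappa_i\nabla_if(x^*)$. If $u^*_{ij}<u^*_{ik}$, the ratio of the weights of actions $j$ and $k$ tends to zero, so $x^*_{ij}=0$. Hence $x^*$ is a KKT point.

**Part (c).** The map $\mathcal T:(x_t,p_t)\mapsto(x_{t+1},p_{t+1})$ extends smoothly across the boundary of $\mathcal X$ within its affine hull. We first check that it is a local diffeomorphism at every point with $x\in\mathcal X$.

The update of $x$ has a smooth inverse. Up to invertible diagonal factors, the update of $p$ has $p$-derivative $I-AHD$. Here $A=\operatorname{diag}(\alpha_iI)$, $H=\nabla^2f(y)$, and $D$ has blocks $\operatorname{diag}(y_i)-y_iy_i^\top$. Since $\|Da\|^2\le a^\top Da$, the matrix $D^{1/2}HD^{1/2}$ has operator norm at most $L$. As $A$ commutes with $D$ and $\alpha_iL<1$, the matrix $I-AHD$ is invertible.

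Suppose that a KKT point $x^*$ is not second-order stationary. Its face is invariant, and on that face $\mathcal T$ projects onto A-MWU for the restriction of $f$. Use log-coordinates on the face that are orthonormal at $x^*$ in each block, and let $\hat H$ be the Hessian of $f$ in these coordinates. With $B=\operatorname{diag}(\beta_iI)$, the linearized recursion is

$$X_{t+1}=(I-A\hat H)\big((I+B)X_t-BX_{t-1}\big).$$

It has an eigenvalue $\lambda>1$ whenever the symmetric matrix

$$\hat H+\operatorname{diag}\Big(\frac{(\lambda-1)(\lambda-\beta_i)}{\alpha_i((1+\beta_i)\lambda-\beta_i)}\,I\Big)$$

is singular. This matrix has a negative eigenvalue at $\lambda=1$ and is positive definite for large $\lambda$. So $D\mathcal T(x^*,u^*)$ has an eigenvalue greater than $1$.

We conclude as in Lee et al. [2019]. By the center-stable manifold theorem [Shub, 1987, Theorem III.7], each such fixed point has a neighborhood in which the points that never leave form a null set. Countably many of these neighborhoods cover all such fixed points, and preimages of null sets under a local diffeomorphism are null. So the bad pairs $(x_0,p_0)$ form a null set. This set is invariant under adding constants to each $p_{i,0}$, so the bad pairs $(x_0,y_0)$ are null by Fubini's theorem. ∎

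### A.3 Proof of Theorem 2

We work in continuous time until the last step. Consider a smooth vector field and a hyperplane $\Sigma=\{s=0\}$ in its phase space. A *trap* is a compact set $D\subset\Sigma$, together with times $0<T_-<T_+$, such that every solution starting in $D$

- has $s(T_-)<0<s(T_+)$ and $\dot s>0$ on $[T_-,T_+]$, and
- crosses $\Sigma$ during $[T_-,T_+]$ at a point of the relative interior of $D$.

The solution up to this crossing is a *lap*. By compactness and Grönwall's inequality, these properties persist for piecewise smooth paths that solve the equation up to a small enough uniform error. Strict inequalities about laps persist as well.

We begin with the model

$$\ddot\theta+\dot\theta=-\partial_\xi U(\xi,q),\qquad \ddot q+\dot q=-\nabla_qU(\xi,q),\qquad \xi=e^\theta,\quad q\in\mathbb R^2. \tag{10}$$

Here $\xi$ will describe a rare action, and $q$ two strategies close to $1/2$.

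**Step 1: a motion with negative work.** We construct a smooth $\Theta(t)$, equal to one constant outside a bounded interval, whose force $F=\ddot\Theta+\dot\Theta$ satisfies

$$\sup|F|<R,\qquad \mathcal W:=-\int F\,d(e^\Theta)>0.$$

Fix $r\in(R_*,R)$. Starting from rest, apply the force $r$ until the velocity $v$ is close to $r$. Then apply $-r$ until the velocity is zero. The braking distance is

$$d=\int_0^v\frac{w\,dw}{r+w}=v-r\ln(1+v/r).$$

As $v\to r$ this tends to $r(1-\ln2)>\ln2$, so we may assume $d>\ln2$. Normalize the final height to $0$. The work $\int F\,d(e^\Theta)$ is then less than $re^{-d}-r(1-e^{-d})<0$.

Precede this motion by a slow descent from height $0$ to its starting height. The force and work of the descent can be made arbitrarily small. Mollifying $\Theta$ preserves the force bound and the sign of the work. Note that adding a constant to $\Theta$ multiplies $\mathcal W$ by any desired positive factor.

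**Step 2: a periodic orbit through a rest state.** For $U_c(q)=-q_1-q_2-q_2^2$, the equation $\ddot q+\dot q=-\nabla U_c$ has the solution

$$Q(t)=\Big(t-1+e^{-t},\ \tfrac16(2e^t+e^{-2t}-3)\Big),$$

which is at rest at the origin at $t=0$. Its slope is $dQ_2/dQ_1=(1+2\cosh t)/3$, and $Q_1(-t)>Q_1(t)$ for $t>0$. At equal values of $Q_1$ the outgoing branch is therefore steeper, so the two branches meet only at the origin, in a cusp.

Extend a short piece of this curve around $t=0$ to a smooth periodic parametrization $Q$ of a simple closed curve, with $\dot Q\ne0$ away from the cusp. Arrange that:

- $Q$ traverses a segment $[a,a+10]\times\{b\}$ with velocity $(1,0)$;
- the motion of Step 1 takes place once per period, away from the cusp and the segment;
- $\ddot Q+\dot Q$ never vanishes.

For the last property, add to $Q$ a term equal to $tv$ near the zeros and vanishing on the prescribed pieces. This shifts the force there by $v$, and almost every small $v\in\mathbb R^2$ works.

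Shift $\Theta$ so that $\mathcal W=\oint|\dot Q|^2dt$, and let $\xi_0$ be the resting value of $e^\Theta$. Choose a smooth compactly supported $\hat F$ with $\hat F(Q(t))=F(t)$ and $\sup|\hat F|<R$, vanishing near the cusp and the segment. The vector

$$N(t)=-\ddot Q-\dot Q+e^\Theta\nabla\hat F(Q)$$

has circulation $\oint\langle N,\dot Q\rangle\,dt=-\oint|\dot Q|^2dt+\mathcal W=0$. So $P(t)=\int_0^t\langle N,\dot Q\rangle$ is periodic.

Near the regular part of the curve, consider the function $P(t)+\langle N(t),q-Q(t)\rangle$, where $Q(t)$ is the point of the curve nearest to $q$. Near the cusp, consider $U_c$. Both have value $P$ and gradient $N$ along the curve. A partition of unity gives a compactly supported $U_0$ with the same values and gradients. Near the segment, $U_0=\text{const}-q_1$.

Let $\psi$ be smooth and compactly supported, with $|\psi'|\le1$ and $\psi(\xi)=\xi$ near the range of $e^\Theta$. Then $(\Theta,Q)$ solves (10) for

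$$U=U_0(q)-\psi(\xi)\hat F(q),$$

and $\sup|\partial_\xi U|<R$.

**Step 3: making the orbit attracting.** We change $U$ near the segment so that the orbit becomes attracting and

$$\oint\xi\,\partial_\xi^2U\,dt\le-1,\qquad \oint\partial_{q_i}^2U\,dt\le-1\quad(i=1,2). \tag{11}$$

These inequalities will synchronize the players in Step 6.

Let $M$ be large, and consider $\ddot\zeta+\dot\zeta+k(t)\zeta=0$. Take for $k$ a very short pulse of integral $-2M$, followed by the value $1$ for time $M$. The pulse has transition matrix close to $\left(\begin{smallmatrix}1&0\\2M&1\end{smallmatrix}\right)$. The second phase has transition matrix of norm $O(e^{-M/2})$. After smoothing, $k$ is supported in $(0,M+1)$, has integral $-M$, and has transition matrix of norm $O(Me^{-M/2})$. Adding intervals with $k=0$ before and after changes this bound by at most a constant factor.

Next choose a smooth speed profile $\omega>0$ on $[a,a+10]$, equal to $1$ near both ends and to $1/(M+2)$ on an interval of length one, with

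$$\omega'>-1,\qquad \int\omega=10,\qquad \int\omega'^2/\omega\ge M.$$

For example, descend with slope about $-1/2$, stay constant, rise steeply above $1$, and descend to $1$ with slope about $-1/2$. The height of the peak fixes $\int\omega$, and the steepness of the rise makes the last integral large.

Define $K(q_1)$, supported in the slow interval, so that it equals a time shift of $k$ along the motion $\dot q_1=\omega(q_1)$. Let $J$ be compactly supported, with $J(\xi_0)=J'(\xi_0)=0$ and $\xi_0J''(\xi_0)=1$. Shrinking its support makes $\sup|J'|$ as small as we wish. Add to $U$ the function

$$\int_a^{q_1}(1-\omega-\omega\omega')+K(q_1)\Big(J(\xi)+\tfrac12(q_2-b)^2\Big),$$

multiplied by a narrow cutoff in $q_2-b$. This function vanishes near both ends of the segment, and we extend it by zero. For small $J'$ we still have $\sup|\partial_\xi U|<R$.

The new periodic orbit crosses the segment with $\dot q_1=\omega(q_1)$, under the nonzero force $\omega(1+\omega')$. Elsewhere it is unchanged. Along the segment, the linearized equations decouple:

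- Variations of $\theta$ and of $q_2$ solve the equation for $\zeta$.
- A variation $\nu$ of $\dot q_1$, as a function of $q_1$, solves $\nu'=-(1+\omega')\nu/\omega$. It is multiplied by $\exp(-\int1/\omega)\le e^{-M}$.

So the derivative of the passage map across the segment tends to zero as $M\to\infty$. The passage along the rest of the orbit does not depend on $M$. For large $M$, the derivative of the return map therefore has spectral radius below one.

The segment contributes $-M$ to the integrals in (11) for $\xi$ and $q_2$. For $q_1$ it contributes

$$-\int\frac{(\omega+\omega\omega')'}{\omega}=-\int\frac{\omega'^2}{\omega}\le-M.$$

The other contributions are fixed, so (11) holds for large $M$. The period $T$ exceeds $M$.

At the cusp, $\dot q_1=0$ and $\ddot q_1=1$. Thus $\Sigma=\{\dot q_1=0\}$ is transversal to the orbit, and it contains arbitrarily small traps $D_1$ that are ellipsoids centered at the rest state.

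**Step 4: iterating $\Phi$.** Add variables $Z=(z,z')\in\mathbb R^{2k}$. Put $W_j=\frac12|Z|^2-\Psi_j$, cut off outside a large ball, where

$$\Psi_1=\tfrac12|z|^2,\qquad \Psi_2=\langle z',\Phi(z)\rangle+2|z'|^2,\qquad \Psi_3=\langle z,z'\rangle+2|z|^2.$$

Choose smooth compactly supported $\rho_j(q)$ which, along the periodic orbit, are short pulses of integral one at the times $jT/4$. Let $W(q,Z)=\sum_{j=1}^3\rho_j(q)W_j(Z)$, and append to (10) the equation

$$\ddot Z+\dot Z=-\nabla_ZW(q,Z). \tag{12}$$

Consider the limit of a long period and short pulses. Free motion sends $(Z,\dot Z)$ to $(Z+\dot Z,0)$. A pulse followed by free motion sends $(Z,0)$ to $(\nabla\Psi_j(Z),0)$. After the first free motion, the three pulses thus act by

$$(z,z')\mapsto(z,0)\mapsto(0,\Phi(z))\mapsto(\Phi(z),0).$$

In the same limit, $\int\partial^2_{Z_i}W\,dt$ equals $0+1-3$ for a coordinate of $z$ and $1-3+1$ for a coordinate of $z'$.

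Let $D_2=\{|z|_\infty\le2,\ |z'|_\infty\le1,\ |\dot Z|\le\varepsilon'\}$ with $\varepsilon'$ small. The limits above are uniform on $D_2$. Choose $M$ large, then the pulses short, then $D_1$ small. Then $D=D_1\times D_2$ is a trap for (10) and (12), and every lap has the following properties:

1. The force on $q$ does not vanish.
2. The integrals of $\xi\partial_\xi^2U$, $\partial_{q_i}^2U$ and $\partial_{Z_i}^2W$ are all below $-1/2$.
3. The final value of $z$ is at distance less than $\varepsilon/2$ from $\Phi$ of its initial value.

**Step 5: passing to the cube.** For small $\eta>0$, define $g$ on $[0,1]^{3+2k}$ by

$$g(x)=\eta^2U(\xi,q)+\eta^4W(q,Z),\qquad x=\Big(\eta^2\xi,\ \tfrac12+\tfrac\eta2q,\ \tfrac12+\tfrac{\eta^2}2Z\Big).$$

Its first partial derivative is $\partial_\xi U$, and the others are $O(\eta)$. Hence $|\partial_ig|\le R$ on the whole cube.

Consider the equation $\ddot\ell+\dot\ell=-\nabla g(\sigma(\ell))$ in the coordinates $\ell=(\theta+2\ln\eta,\ 2\eta\tilde q,\ 2\eta^2\tilde Z)$. Then

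$$\xi=\frac{e^\theta}{1+\eta^2e^\theta},\qquad q=\frac{\tanh(\eta\tilde q)}{\eta},\qquad Z=\frac{\tanh(\eta^2\tilde Z)}{\eta^2}.$$

The forces on $\theta$, $\tilde q$ and $\tilde Z$ are $-\partial_\xi U$, $-\nabla_qU-\eta^2\nabla_qW$ and $-\nabla_ZW$. As $\eta\to0$, this system converges to (10) and (12) uniformly on compact sets. The quantities $x_i(1-x_i)\partial_i^2g$ converge to the integrands in property 2.

Fix $\eta$ so small that $D$ remains a trap, properties 1 and 3 hold, and on every lap

$$\int x_i(1-x_i)\,\partial_i^2g\,dt<-\tfrac12\qquad\text{for all }i. \tag{13}$$

**Step 6: passing to a finite game.** Replace each coordinate $i$ by a group of $m$ players with actions $0$ and $1$. At a pure profile, let $\hat x_i$ be the fraction of group $i$ playing $1$. Give all players the cost $(m/R)\,g(\hat x)$, and let $f$ be its expectation. This game has range at most $1$. We study (3) with $\kappa=R$.

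The *symmetric* states, in which all players of a group agree, form an invariant subspace. Let $v,w$ be distinct players of group $i$. Then $R\,\partial_vf$ and $mR\,\partial_v\partial_wf$ are expected first and second difference quotients of $g$. By Chebyshev's inequality, at symmetric profiles they converge uniformly to $\partial_ig$ and $\partial_i^2g$ as $m\to\infty$. For large $m$, $D$ is thus a trap within the symmetric subspace, with properties 1 and 3.

It remains to control the differences $\zeta=\ell_v-\ell_w$. Since $f$ is multilinear and symmetric in $v$ and $w$,

$$\partial_vf-\partial_wf=(x_w-x_v)\,\partial_v\partial_wf.$$

Hence, along any solution,

$$\ddot\zeta+\dot\zeta=\frac{c(t)}{m}\,\zeta,\qquad c=mR\,\partial_v\partial_wf\cdot\frac{\sigma(\ell_v)-\sigma(\ell_w)}{\ell_v-\ell_w}.$$

The function $c$ is bounded independently of $m$. By (13), $\int c\,dt<-1/2$ on all laps near symmetric ones, once $m$ is large.

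Put $s=\zeta+\dot\zeta$, so that $\dot s=c\,(s-\dot\zeta)/m$. If $c$ were zero, $s$ would be constant and $\dot\zeta$ would decay like $e^{-t}$. Variation of constants over a lap of length $\tau$ gives

$$|s(\tau)|\le\Big(1-\frac1{2m}+\frac C{m^2}\Big)|s(0)|+\frac Cm|\dot\zeta(0)|,$$

$$|\dot\zeta(\tau)|\le e^{-T_-}|\dot\zeta(0)|+\frac Cm\big(|s(0)|+|\dot\zeta(0)|\big),$$

with $C$ independent of $m$. For large $m$, each lap therefore multiplies the norm $|s|+m^{-1/2}|\dot\zeta|$ by at most $1-\frac1{4m}$. Fix such an $m$.

Choose a representative of each group. Let $\tilde D$ be the set of states in which the representatives lie in $D$ and every other player differs from its representative by at most $\varrho$ in this norm. For small $\varrho$, the representatives return to the interior of $D$ by continuity, and the differences shrink. So $\tilde D$ is a trap in the full phase space, with properties 1 and 3.

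**Step 7: passing to A-MWU.** Let $\pi$ read the affine coordinate $z$ from the representatives. Let $\mathcal U$ be the set of profiles whose rest states lie in the relative interior of $\tilde D$. All rest states lie in $\Sigma$, so $\mathcal U$ is open. It is convex in the coordinates $\ell$, and $\pi(\mathcal U)\supseteq[-1,1]^k$.

Interpolate the iterates $(\ell_t,p_t)$ of (2) linearly, with time step $h$. On compact sets this path solves the first-order form of (3) with error $O(h)$. For small $h$ it therefore completes lap after lap, returning to $\tilde D$ each time. Let $t_j$ be the iterate nearest to the $j$-th crossing. Property 3 gives part (b).

The coordinate $q$ travels around the closed curve on every lap, so $x_t$ does not converge. By property 1, all iterates lie in a fixed compact set of fully mixed profiles on which $\nabla f\ne0$. Player $v$ can gain at least $\min(x_v,1-x_v)|\partial_vf|$ by deviating. The largest such gain is thus bounded below on this set, which gives part (a). ∎

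### A.4 Proof of Corollary 3

The first claim is Theorem 1(b). For the second, apply Theorem 2 with $k=1$, $\Phi(z)=\cos10z$ and $\varepsilon=0.1$.

Let $z_j$ be the value of $\pi$ at the $j$-th crossing in Step 7. The crossings are transversal, so $z_j$ depends continuously on the initial profile. Take a path in $\mathcal U$ on which $z_0$ covers $[-0.9,0.9]$.

Suppose $z_j$ covers $[-0.9,0.9]$ on a closed subpath. For either interval $I=\pm[0.1,0.9]$, there is a smaller closed subpath on which $z_j$ has range exactly $I$. Since $\Phi(I)=[-1,1]$, the function $z_{j+1}$ covers $[-0.9,0.9]$ on it.

Any sequence of signs thus gives nested compact subpaths, and these have a common point. For small $h$, the sign of $z_j$ is the sign of $x_{v,t_j}-\frac12$, where $v$ is the representative for $z$. ∎

### A.5 Proof of Theorem 4

The example uses a $1{:}2$ resonance, as in the classical instability of Cherry [1925]. Write $x_{1,2}=\frac14+\frac34\gamma(B\pm A)$ and set

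$$f=6\gamma^2\Big(\tfrac12A^2+2B^2+\gamma\,\Gamma(A,B)\Big).$$

Here $\Gamma$ is a fixed smooth compactly supported function, equal to $-2A^2B+\frac3{25}A^4$ on the ball of radius $10$. As a function of $x$, the quadratic part has Hessian eigenvalues $16/3$ and $64/3$, and the remainder has Hessian $O(\gamma)$. This gives the Hessian bounds, and the minimizer is $(\frac14,\frac14)$.

With time step $\sqrt\alpha$, A-MWU discretizes $\ddot\ell+\gamma\dot\ell=-\nabla f(\sigma(\ell))$. Put $\ell_{1,2}=-\ln3+4\gamma(b\pm a)$. Expanding $\sigma$ gives

$$A=a+2\gamma ab+O(\gamma^2),\qquad B=b+\gamma(a^2+b^2)+O(\gamma^2).$$

Up to $O(\gamma^2)$ on compact sets, the equations become

$$\ddot a+a=\gamma\big(-\dot a+2ab-\tfrac{12}{25}a^3\big),\qquad \ddot b+4b=\gamma\big(-\dot b-2a^2-4b^2\big).$$

Introduce the amplitudes $P=(a-i\dot a)e^{-it}/\sqrt2$ and $Q=-i(b-i\dot b/2)e^{-2it}$. They satisfy

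$$\dot P=-\tfrac{i}{\sqrt2}(\ddot a+a)e^{-it},\qquad \dot Q=-\tfrac12(\ddot b+4b)e^{-2it}.$$

Averaging over $t\in[0,2\pi]$ gives, in the slow time $\tau=\gamma t/2$,

$$P'=-P+\bar PQ+\tfrac{18i}{25}|P|^2P,\qquad Q'=-Q+P^2.$$

With $r=|P|$, $s=|Q|$ and $\vartheta=2\arg P-\arg Q$, this reads

$$r'=-r+rs\cos\vartheta,\qquad s'=-s+r^2\cos\vartheta,\qquad \vartheta'=\tfrac{36}{25}r^2-\Big(2s+\frac{r^2}{s}\Big)\sin\vartheta.$$

There is an equilibrium at $r=s=\frac53$, $\cos\vartheta=\frac35$, $\sin\vartheta=\frac45$. We have $(r^2-s^2)'=-2(r^2-s^2)$. On the invariant plane $r=s$ the Jacobian is

$$\begin{pmatrix}1&-20/9\\12/5&-3\end{pmatrix},$$

with trace $-2$ and determinant $7/3$. The equilibrium is therefore asymptotically stable, and it corresponds to an asymptotically stable circle $\mathcal C$ of amplitudes. On $\mathcal C$, at every phase $t$, $a=0$ implies $b=-\frac43$. So amplitudes near $\mathcal C$ keep $(a,b)$ away from the origin.

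Choose a small compact neighborhood $\mathcal N$ of $\mathcal C$ and $\tau_0>0$ such that averaged solutions from $\mathcal N$ stay near $\mathcal C$ and lie in the interior of $\mathcal N$ for $\tau\in[\tau_0,2\tau_0]$. By the first-order averaging theorem [Sanders et al., 2007, Chapter 2], true and averaged solutions from $\mathcal N$ differ by $O(\gamma)$, uniformly for $\tau\le2\tau_0$.

Fix a small $\gamma$ and a multiple $T$ of $2\pi$ with $\gamma T/2\in[\tau_0,2\tau_0]$. At multiples of $2\pi$, the amplitudes are fixed coordinates on phase space. Hence the time-$T$ flow maps $\mathcal N$ into its interior and stays away from the minimizer on the way.

The interpolated A-MWU path solves the equation with error $O(\sqrt\alpha+|(1-\beta)/\sqrt\alpha-\gamma|)$ on compact sets. When this error is small, Grönwall's inequality gives the same two properties for that path. Induction over intervals of length $T$ completes the proof. ∎
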